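\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\Io}{\mathsf{I_o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Stability of Kalman Filtering with Bounded Markovian Packet Losses:
Low-Order Resonances and PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kalman filter when the lengths of successive bursts of lost packets form an irreducible Markov chain on $\{0,\ldots,s\}$. The plant is observable, is controllable from the noise, and has no eigenvalue inside the unit circle. For this setting, Wu, Shi, Xie and Johansson gave a sufficient linear matrix inequality (LMI) condition for peak-covariance stability. We extend it to a hierarchy of LMIs that is necessary and sufficient, and then prove two further results. First, let $\kappa$ be the dimension of the kernel of the output matrix and $\varphi$ be Euler's function. Unless the ratio of two eigenvalues is a root of unity of order $q\ge2$ with $\varphi(q)\le\kappa^2s$, the covariance is bounded uniformly over all loss sequences, and an explicit level of the hierarchy certifies stability for every transition matrix. Second, for rational data, deciding peak-covariance stability is PSPACE-complete, already for one fixed channel and observability index two, whereas it takes polynomial time when $\kappa$ and $s$ are fixed. Thus no LMI that can be constructed in polynomial time is exact, unless $\mathrm{PSPACE}=\exists\R$.
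\end{abstract}

\section{Introduction}

In a networked control system, measurements reach the estimator through a channel that may lose them. Whether the estimation error stays bounded then depends jointly on the plant and on the channel.

Sinopoli et al.~\cite{sinopoli} studied this question for independent losses. For the Gilbert--Elliott channel, Huang and Dey~\cite{huang} proposed to examine the covariance at the ends of the loss bursts, which leads to peak-covariance stability; see also~\cite{wu-ge}. Sharp conditions are known for the related notion of mean-square stability. Park and Sahai~\cite{park} showed that, for independent losses, the threshold is governed by groups of eigenvalues whose ratios are roots of unity. Rohr, Marelli and Fu~\cite{rohr} treated diagonalizable plants over finite-state Markov channels. Marelli, Sui, Rohr and Fu~\cite{marelli} allowed arbitrary plants, under a positivity hypothesis on the channel. Their necessary condition and their sufficient condition differ only in the case of equality.

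Some protocols guarantee that at most $s$ packets are lost in a row. Xiao, Xie and Fu~\cite{xiao} gave a sufficient condition for peak-covariance stability in this case. Wu, Shi, Xie and Johansson~\cite{wu} replaced it by a less conservative one, which is invariant under changes of coordinates and can be checked by an LMI. In a deterministic setting, Jungers, Kundu and Heemels~\cite{jungers} used Skolem's theorem to show that observability is decidable when the loss sequences are generated by an automaton. These works leave two questions. Which plants can be destabilized by bursts of length at most $s$? And can a test as cheap as that of~\cite{wu} be exact? Under the assumptions of~\cite{wu}, our contributions are the following.
\begin{enumerate}
\item We place the condition of~\cite[Theorem 1]{wu} in the first level of an LMI hierarchy that is necessary and sufficient. We also give an equivalent finite spectral test, which covers the case of equality (Theorem~\ref{thm:exact}).
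\item We show that only roots of unity of low order can cause instability. Let $\kappa=\dim\ker C$. If no ratio of eigenvalues has order $q\geq2$ with $\varphi(q)\le\kappa^2s$, then the covariance is bounded on every loss sequence, however large the eigenvalues are. The same holds if every such order has a prime factor above $\kappa(s+1)$, and this second threshold is optimal (Theorem~\ref{thm:resonance} and Example~\ref{ex:sharp}).
\item We determine the complexity of the stability problem for rational data. It is PSPACE-complete, even for one fixed channel and observability index two, and it is fixed-parameter tractable in $(\kappa,s)$ (Theorem~\ref{thm:complexity}).
\end{enumerate}

The main novelty lies in the last two items. The spectral index in the first is of the same kind as the thresholds of~\cite{park,rohr,marelli}. The use of zeros of linear recurrences follows~\cite{jungers}, and LMIs indexed by finite switching paths are familiar from Lee and Dullerud~\cite{lee}. When no ratio is a root of unity, qualitative boundedness can already be deduced from Skolem's theorem and compactness. Theorem~\ref{thm:resonance} adds the bounds on the order and an explicit window, and its second criterion rests on the uncertainty principle of Tao~\cite{tao} and Meshulam~\cite{meshulam}. The hardness proof starts from a theorem of Cai and Furst~\cite{cai}. We borrow from G\"oller and Lohrey~\cite{goller}, who worked on model checking, the idea of combining such a theorem with a Chinese remainder counter.

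Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:comparison} compares them with~\cite{wu} and gives examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notations}: $X'$, $X^*$, $X^\dagger$ and $\rho(X)$ are the transpose, conjugate transpose, pseudoinverse and spectral radius of $X$. The Euclidean norm and its induced norm are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the maximal absolute row sum $\|\cdot\|_\infty$. Inequalities between Hermitian matrices refer to the semidefinite order. The Kronecker product is $\otimes$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$. The class $\exists\R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It is contained in PSPACE~\cite{canny}.

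\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
The plant is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $x_k\in\R^n$. The noises $w_k$ and $v_k$ are white, zero-mean and Gaussian, with covariances $Q\ge0$ and $R>0$. The two noises, the Gaussian initial state and the losses are mutually independent. As in~\cite{wu}, we assume throughout that $(A,C)$ is observable, that $(A,Q^{1/2})$ is controllable, and that every eigenvalue of $A$ has modulus at least one. In particular, $A$ is invertible and $\|A\|\ge1$.

The observability index $\Io$ is the least $i$ with $\bigcap_{t=0}^{i-1}\ker CA^t=\{0\}$. We put $\kappa\triangleq\dim\ker C$.

\begin{definition}
An integer $q\ge2$ is a \emph{resonance order} of $A$ if the ratio of two eigenvalues of $A$ is a primitive $q$th root of unity.
\end{definition}

\subsection{Bounded Markovian Packet-loss Process}
Let $s\ge1$. Let $\{\tau_j\}_{j\ge1}$ be an irreducible Markov chain on $\{0,\ldots,s\}$ with transition matrix $\mathbf\Pi=[\pi_{ij}]$ and any initial law. Packets are received at the times
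\[
t_j=t_{j-1}+\tau_j+1,\qquad j\ge1,\quad t_0=0.
\]
We write $\gamma_k=1$ at these times and $\gamma_k=0$ at all other times $k\geq1$.

It is convenient to have a chain that moves at every instant. For $t_{j-1}<k\le t_j$, put $\xi_k\triangleq(\tau_j,t_j-k)$. This is an irreducible Markov chain on $\{(i,r):0\le r\le i\le s\}$. It moves from $(i,r)$ to $(i,r-1)$ if $r>0$, and from $(i,0)$ to $(j,j)$ with probability $\pi_{ij}$. The states with $r=0$ are receptions, and the others are losses. We denote its transition matrix by $\mathbf T$. The symbols $\Prob_\xi$ and $\E_\xi$ refer to this chain started at time $0$ in the state $\xi$. A path is \emph{admissible} if each of its transitions has positive probability.

\subsection{Kalman Filtering with Packet Losses}
Define
\[
h(X)\triangleq AXA'+Q,\qquad g(X)\triangleq h(X)-AXC'(CXC'+R)^{-1}CXA'.
\]
The prediction error covariance starts from a deterministic $P_1\ge0$. It satisfies $P_{k+1}=g(P_k)$ if $\gamma_k=1$ and $P_{k+1}=h(P_k)$ otherwise. Both maps are monotone on positive semidefinite matrices, and $g\le h$; see~\cite{sinopoli}.

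\subsection{Problems of Interest}
The \emph{peak times} $\beta_1<\beta_2<\cdots$ are the receptions that end a burst of losses. Equivalently, they are the visits of $\xi_k$ to the states $(i,0)$ with $i\ge1$. Let $\beta_m^*$ be the length of the burst that ends at $\beta_m$.

\begin{definition}
The filter is \emph{peak-covariance stable} if $\sup_m\E\|P_{\beta_m}\|<\infty$. It is \emph{uniformly bounded} if there is a constant $c$ such that $\sup_k\|P_k\|\le c$ with probability one.
\end{definition}

\begin{definition}
A \emph{hidden trajectory} consists of a vector $x\ne0$ and an infinite admissible path $\xi_0,\xi_1,\ldots$ such that $CA^tx=0$ whenever $\xi_t$ is a reception.
\end{definition}

We want to characterize peak-covariance stability, to identify plants that have it for every channel, and to find the cost of deciding it.

\section{Main Results}\label{sec:main}

We need two constructions. The first extends the matrix $H_K$ of~\cite{wu}. For a finite pattern $\omega$ of ones (receptions) and zeros (losses) on the times $0,\ldots,|\omega|-1$, let $C_\omega$ be the stack of the matrices $CA^t$ over its reception times. Given a real or complex gain $K_\omega$, put
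\[
F_\omega\triangleq A^{|\omega|}+K_\omega C_\omega .
\]
A \emph{word of level $d$} is a pattern $\omega=1^{a_1}0^{b_1}\cdots1^{a_d}0^{b_d}$ with $1\le a_l<\Io$ and $1\le b_l\le s$. Write $b(\omega)=b_d$. The probability that $\omega$ follows a burst of length $b_0=i\ge1$, and ends just before a peak time, is
\[
p_i(\omega)\triangleq\prod_{l=1}^dp(b_{l-1},a_l,b_l),\qquad
p(i,a,j)\triangleq\begin{cases}\pi_{ij},&a=1,\\ \pi_{i0}\pi_{00}^{a-2}\pi_{0j},&a\ge2.\end{cases}
\]
For gains $K=(K_\omega)$ indexed by the words of level $d$, let $H_K^{(d)}$ be the matrix with blocks
\begin{equation}\label{eq:H}
\big[H_K^{(d)}\big]_{ji}\triangleq\sum_{\omega:\,b(\omega)=j}p_i(\omega)\,\overline{F_\omega}\otimes F_\omega,\qquad1\le i,j\le s.
\end{equation}

The second construction involves no gains. Fix a positive integer $N$ that is divisible by all resonance orders. For $Z\subseteq\{0,\ldots,N-1\}$, define
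\[
V_Z\triangleq\{x\in\R^n:CA^{t+lN}x=0\text{ for all }t\in Z,\ l\ge0\},\qquad
M_Z\triangleq D_0\mathbf TD_1\mathbf T\cdots D_{N-1}\mathbf T.
\]
Here $D_t=I$ if $t\in Z$, and otherwise $D_t$ is the diagonal indicator matrix of the loss states. Thus
\begin{equation}\label{eq:MZ}
(M_Z^l\mathbf 1)_\xi=\Prob_\xi\big(\text{every reception time in }[0,lN)\text{ lies in }Z\text{ modulo }N\big).
\end{equation}
The space $V_Z$ is invariant under $A^N$, and by the Cayley--Hamilton theorem the indices $l<n$ suffice to define it. Let $\rho_Z$ be the spectral radius of $A^N$ on $V_Z$, with $\rho_Z=0$ if $V_Z=\{0\}$. Put
\begin{equation}\label{eq:index}
\varrho\triangleq\max_Z\ \rho_Z^2\,\rho(M_Z).
\end{equation}

\begin{theorem}\label{thm:exact}
Under the assumptions of Section~\ref{sec:setup}, and for any choice of $N$ as above:
\begin{enumerate}
\item[(a)] The following are equivalent:
(i) the filter is peak-covariance stable;
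(ii) $\rho(H_K^{(d)})<1$ for some $d\ge1$ and some $K$;
(iii) $\varrho<1$.
\item[(b)] The following are equivalent: the filter is uniformly bounded; there is no hidden trajectory; $\varrho=0$.
\end{enumerate}
\end{theorem}

The next theorem dispenses with the transition probabilities and with the magnitudes of the eigenvalues.

\begin{theorem}\label{thm:resonance}
Let the plant be as in Section~\ref{sec:setup}, and let $T_0\triangleq\binom{n+s}{s+1}+s$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] every resonance order $q$ satisfies $\varphi(q)>\kappa^2s$;
\item[(b)] every resonance order has a prime factor larger than $\kappa(s+1)$.
\end{enumerate}
Then $C_\omega$ has rank $n$ for every pattern $\omega$ of length $T_0$ with at most $s$ consecutive losses. Consequently, $\|P_k\|\le c$ for all $k>T_0$, all $P_1$ and all sequences with at most $s$ consecutive losses, where $c$ depends only on $(A,C,Q,R,s)$. Moreover, if $2d\ge T_0$, one choice of $K$ gives $H_K^{(d)}=0$ for every $\mathbf\Pi$.
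\end{theorem}

By Theorem~\ref{thm:exact}, stability depends only on $(A,C,\mathbf\Pi)$. We take this triple as the input of the decision problem.

\begin{theorem}\label{thm:complexity}
Consider rational triples $(A,C,\mathbf\Pi)$ that satisfy the assumptions of Section~\ref{sec:setup}, and let $\Lambda$ be their encoding length.
\begin{enumerate}
\item[(a)] Peak-covariance stability is decidable in space polynomial in $\Lambda$.
\item[(b)] It is decidable in time $2^{\mathrm{poly}(\kappa,s)}\,\mathrm{poly}(\Lambda)$.
\item[(c)] There is one fixed irreducible and aperiodic $\mathbf\Pi$ for which it is PSPACE-hard to distinguish uniformly bounded filters from filters that are not peak-covariance stable. This holds even if $\Io=2$ and $A$ is a fixed multiple of a permutation matrix.
\end{enumerate}
In particular, deciding peak-covariance stability is PSPACE-complete.
\end{theorem}

\subsection{Supporting Lemmas}
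For a loss sequence and $j\le k$, define
\begin{align*}
U_{j,k}&\triangleq\{x\in\R^n:CA^{t-j}x=0\text{ whenever }j\le t<k\text{ and }\gamma_t=1\},\\
G_{j,k}&\triangleq\max\{\|A^{k-j}x\|^2:x\in U_{j,k},\ \|x\|\le1\}.
\end{align*}
If $j\le k\le l$ and $x\in U_{j,l}$, then $x\in U_{j,k}$ and $A^{k-j}x\in U_{k,l}$. Hence
\begin{equation}\label{eq:submult}
G_{j,l}\le G_{j,k}\,G_{k,l},\qquad G_{j,k}\le\|A\|^{2(k-j)}.
\end{equation}
Also, $G_{j,k}=0$ if $[j,k)$ contains $\Io$ consecutive receptions. The first two lemmas bound the covariance from both sides in terms of $G$.

\begin{lemma}\label{lem:upper}
If the pattern on $[j,k)$ is $\omega$, then $P_k\le F_\omega P_jF_\omega^*+W_\omega$, where $W_\omega$ depends only on $\omega$, $K_\omega$ and $(A,C,Q,R)$. For the gain $K_\omega^\circ\triangleq-A^{|\omega|}C_\omega^\dagger$, we have $\|F_\omega\|^2=G_{j,k}$.
\end{lemma}
{\it Proof.} This is the usual comparison with a suboptimal estimator, as in~\cite{xiao,wu}. Fix the loss sequence, let $\hat x$ be the Kalman prediction of $x_j$, and let $Y$ be the stack of the measurements received in $[j,k)$. The estimator $A^{|\omega|}\hat x-K_\omega(Y-C_\omega\hat x)$ of $x_k$ has error $F_\omega(x_j-\hat x)$ plus a linear function of the noises in $[j,k)$. These two terms are independent, and the Kalman error covariance is minimal. This gives the inequality. For $K_\omega^\circ$ we get $F_\omega=A^{|\omega|}(I-C_\omega^\dagger C_\omega)$, and the last factor is the orthogonal projector onto $U_{j,k}$.\hfill$\square$

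\begin{lemma}\label{lem:lower}
There is $\epsilon>0$ such that $\tr P_k\ge\epsilon\sum_{j=n+1}^kG_{j,k}$ for every loss sequence and every $k$.
\end{lemma}
{\it Proof.} We have $g(X)=A\tilde XA'+Q$, where
$\tilde X=X^{1/2}(I+X^{1/2}C'R^{-1}CX^{1/2})^{-1}X^{1/2}$
has the same range as $X$. By controllability, $g^n(0)\ge\epsilon_0I$ for some $\epsilon_0>0$. By monotonicity, any $n$ steps of the recursion map any $X\ge0$ to a matrix that is at least $\epsilon_0I$.

Let $J$ be the intersection of $\{n+1,\ldots,k\}$ with a residue class modulo $n$. For $j\in J$, let $z_j$ attain the maximum that defines $G_{j,k}$. Put
\[
Y_t\triangleq\epsilon_0\sum_{j\in J,\,j\le t}(A^{t-j}z_j)(A^{t-j}z_j)'.
\]
Then $CY_t=0$ at each reception time $t<k$. For $X,Y\ge0$ we have $h(X+Y)=h(X)+AYA'$, and also $g(X+Y)=g(X)+AYA'$ if $CY=0$. So, as long as it is positive semidefinite, $P_t-Y_t$ follows the same recursion as $P_t$, except that $\epsilon_0z_jz_j'\le\epsilon_0I$ is subtracted at each time $j\in J$. Each subtraction comes at least $n$ steps after time $1$ and after the previous subtraction. By induction, $P_t-Y_t\ge0$ for all $t\le k$. Thus $\tr P_k\ge\epsilon_0\sum_{j\in J}G_{j,k}$. Averaging over the residue classes gives the claim with $\epsilon=\epsilon_0/n$.\hfill$\square$

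\medskip
We also use three published results.

\begin{lemma}[Schmidt~\cite{schmidt}]\label{lem:schmidt}
For each $n$ there is an integer $c(n)$ with the following property. Let a complex sequence, not identically zero, satisfy a linear recurrence of order at most $n$. Suppose that the characteristic roots are nonzero and that no ratio of two distinct roots is a root of unity. Then the sequence has at most $c(n)$ zeros.
\end{lemma}

\begin{lemma}[Meshulam~\cite{meshulam}]\label{lem:meshulam}
Let $p$ be the least prime factor of the order of a nontrivial finite abelian group, and let $0\le k<p$. A nonzero linear combination of at most $k+1$ characters vanishes on at most a fraction $k/p$ of the group.
\end{lemma}
This is the main inequality of~\cite{meshulam} for the consecutive divisors $1$ and $p$.

\begin{lemma}[Cai and Furst~\cite{cai}]\label{lem:cai}
For each language $\mathcal L$ in PSPACE there are a polynomial $p$ and maps $f_{\mathsf x,j}$ of $\{1,\ldots,5\}$ into itself, computable in polynomial time from the string $\mathsf x$ and the binary integer $0\le j<2^{p(|\mathsf x|)}$, such that
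\[
\mathsf x\in\mathcal L\iff f_{\mathsf x,2^{p(|\mathsf x|)}-1}\circ\cdots\circ f_{\mathsf x,1}\circ f_{\mathsf x,0}(1)=1 .
\]
\end{lemma}

\subsection{The Exact Condition}
{\it Proof of Theorem~\ref{thm:exact}.}
For the chain started in $(i,0)$, $1\le i\le s$, set $\beta_0=0$ and $e_d(i)\triangleq\E_{(i,0)}G_{0,\beta_d}$. We show that (i)--(iii) are equivalent to each of
\begin{align}
&\textstyle\sum_{d\ge0}e_d(i)<\infty\quad\text{for }1\le i\le s,\label{eq:S1}\\
&\textstyle\sum_{T\ge0}\E_\xi G_{0,T}<\infty\quad\text{for all }\xi.\label{eq:S2}
\end{align}
Put $L\triangleq\Io+s$.

\smallskip
$(i)\Rightarrow\eqref{eq:S1}$. Since $\beta_l\ge l$, Lemma~\ref{lem:lower} and the strong Markov property give, for $m>n+D$,
\[
\E\tr P_{\beta_m}\ge\epsilon\sum_{d=0}^D\E\,G_{\beta_{m-d},\beta_m}
=\epsilon\sum_{d=0}^D\sum_{i=1}^s\Prob(\beta^*_{m-d}=i)\,e_d(i).
\]
The chain $\{\beta_m^*\}$ is $\{\tau_j\}$ watched on $\{1,\ldots,s\}$, so it is irreducible. Hence $\Prob(\beta_m^*=i)$ has a Ces\`aro limit $\bar\pi_i>0$. Averaging over $m$ yields
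$\epsilon\sum_{d\le D}\sum_i\bar\pi_ie_d(i)\le\sup_m\E\tr P_{\beta_m}$ for every $D$.

\smallskip
$\eqref{eq:S1}\Rightarrow(ii)$. Choose $d\ge1$ with $\max_ie_d(i)<1$ and use the gains $K_\omega^\circ$. A pattern on $[0,\beta_d)$ that is not a word of level $d$ has $G_{0,\beta_d}=0$. Therefore $\sum_\omega p_i(\omega)\|F_\omega\|^2=e_d(i)$. By~\eqref{eq:H}, $H_K^{(d)}$ is a strict contraction for the norm $\sum_i\|z_i\|$ on block vectors $(z_1,\ldots,z_s)$.

\smallskip
$(ii)\Rightarrow(i)$. By Lemma~\ref{lem:upper}, the covariance is bounded by a constant after any $\Io$ consecutive receptions. Each step also satisfies $\|P_{k+1}\|\le\|A\|^2\|P_k\|+\|Q\|$. It follows that $P_{\beta_1},\ldots,P_{\beta_d}$ are bounded by a constant, and so is $P_{\beta_{m+d}}$ if the pattern on $[\beta_m,\beta_{m+d})$ is not a word of level $d$. Indeed, in each case at most $dL$ steps have passed since time $1$ or since $\Io$ consecutive receptions.

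Put $X_{m,i}\triangleq\E[P_{\beta_m}\mathbf 1_{\{\beta_m^*=i\}}]$. Lemma~\ref{lem:upper} and the strong Markov property now give
\[
X_{m+d,j}\le\sum_{i=1}^s\ \sum_{\omega:\,b(\omega)=j}p_i(\omega)F_\omega X_{m,i}F_\omega^*+cI,
\]
with $c$ independent of $m$. The linear map on the right preserves the semidefinite order, and after vectorization its matrix is $H_K^{(d)}$. Iterating shows that the $X_{m,i}$ are bounded. Finally, $\E\|P_{\beta_m}\|\le\sum_i\tr X_{m,i}$.

\smallskip
$\eqref{eq:S1}\Leftrightarrow\eqref{eq:S2}$. One direction follows from $\sum_dG_{0,\beta_d}\le\sum_TG_{0,T}$. For the other, start from any $\xi$ and let $\sigma_0<\sigma_1<\cdots$ be the nonnegative peak times. Any $L$ consecutive instants contain either $\Io$ consecutive receptions or a peak time. So if $T\ge2L$ and $G_{0,T}\ne0$, then $\sigma_0<L$ and some $\sigma_d$ lies in $[T-L,T)$. In that case~\eqref{eq:submult} gives $G_{0,T}\le\|A\|^{4L}G_{\sigma_0,\sigma_d}$. Each $d$ serves at most $L$ values of $T$, so
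\[
\sum_{T\ge2L}G_{0,T}\le L\|A\|^{4L}\sum_{d\ge0}G_{\sigma_0,\sigma_d}.
\]
Take expectations and use the strong Markov property at $\sigma_0$.

\smallskip
$\eqref{eq:S2}\Rightarrow(iii)$. On the event in~\eqref{eq:MZ} we have $V_Z\subseteq U_{0,lN}$, and hence $G_{0,lN}\ge\rho_Z^{2l}$. Therefore
\[
\sum_\xi\E_\xi G_{0,lN}\ge\rho_Z^{2l}\,\mathbf 1'M_Z^l\mathbf 1\ge\big(\rho_Z^2\rho(M_Z)\big)^l .
\]
Summability in $l$ forces $\rho_Z^2\rho(M_Z)<1$.

\smallskip
$(iii)\Rightarrow\eqref{eq:S2}$. By the choice of $N$, no ratio of distinct eigenvalues of $A^N$ is a root of unity. For $x\ne0$, let $Z(x)$ be the set of $t\in\{0,\ldots,N-1\}$ with $CA^{t+lN}x=0$ for all $l\ge0$. Then $x\in V_{Z(x)}$. For $t\notin Z(x)$, apply Lemma~\ref{lem:schmidt} to a nonzero coordinate of $l\mapsto CA^{t+lN}x$. It shows that the sequence $CA^kx$ has at most $\nu\triangleq Nc(n)$ zeros whose residues lie outside $Z(x)$.

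Let $\mathcal E_{Z,l}$ be the event that at most $\nu$ of the blocks $[iN,(i+1)N)$, $0\le i<l$, contain a reception with residue outside $Z$. If $0\ne x\in U_{0,lN}$, then $\mathcal E_{Z(x),l}$ occurs. Hence
\[
G_{0,lN}\le\sum_{Z:\,V_Z\ne\{0\}}\big\|A^{lN}|_{V_Z}\big\|^2\,\mathbf 1_{\mathcal E_{Z,l}}.
\]
For $l\ge\nu$, take a union bound over the choices of $\nu$ exempt blocks and use the Markov property. This gives
\begin{equation}\label{eq:union}
\E_\xi G_{0,lN}\le\sum_{Z:\,V_Z\ne\{0\}}\big\|A^{lN}|_{V_Z}\big\|^2
\sum_{l_0+\cdots+l_\nu=l-\nu}\ \prod_{i=0}^\nu\|M_Z^{l_i}\|_\infty .
\end{equation}
The inner sum runs over nonnegative integers and has at most $l^\nu$ terms. By Gelfand's formula, for each $\eta>0$ the right side is at most
$c_\eta l^\nu\sum_Z[(\rho_Z+\eta)^2(\rho(M_Z)+\eta)]^l$.
This is summable for small $\eta$. Since $G_{0,T}\le\|A\|^{2N}G_{0,N\lfloor T/N\rfloor}$, we obtain~\eqref{eq:S2}. This proves (a).

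\smallskip
For (b), suppose first that $\varrho=0$. If $V_Z\ne\{0\}$, then $\rho_Z\ge1$, so $M_Z$ is nilpotent. The right side of~\eqref{eq:union} therefore vanishes for some $l$. Thus $G_{0,lN}=0$, and so $U_{0,lN}=\{0\}$, on every admissible path. This excludes hidden trajectories, and Lemma~\ref{lem:upper} gives uniform boundedness.

Suppose next that $\varrho>0$, and choose $Z$ with $V_Z\ne\{0\}$ and $\rho(M_Z)>0$. The graph of the nonnegative matrix $M_Z$ has a cycle. Unrolling it gives an infinite admissible path whose reception times all lie in $Z$ modulo $N$. Together with any nonzero $x\in V_Z$, this is a hidden trajectory. By irreducibility, the channel is at the initial state of this path at some time $j>n$ with positive probability. For any $l$, it then follows the path for $lN$ steps with positive probability. On that event $G_{j+iN,j+lN}\ge1$ for $0\le i\le l$, and Lemma~\ref{lem:lower} gives $\tr P_{j+lN}\ge\epsilon l$. So the filter is not uniformly bounded.\hfill$\square$

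\medskip
An admissible path has at most $s$ consecutive losses. The last paragraph therefore also shows that
\begin{equation}\label{eq:dense}
\rho(M_Z)>0\ \Longrightarrow\ \text{any $s+1$ consecutive integers meet }Z+N\mathbb Z.
\end{equation}
We record one more consequence.

\begin{lemma}\label{lem:perm}
Let $A=\lambda A_0$, where $A_0$ is a permutation matrix, $\lambda\ge1$, and $\lambda^2\pi_{ij}\ge1$ for every nonzero $\pi_{ij}$. If there is a hidden trajectory, the filter is not peak-covariance stable. Otherwise it is uniformly bounded.
\end{lemma}
{\it Proof.} Every nonzero entry of $M_Z$ is at least $\lambda^{-2N}$, so $\rho(M_Z)$ is zero or at least $\lambda^{-2N}$. Also $\rho_Z\in\{0,\lambda^N\}$. Hence $\varrho=0$ or $\varrho\ge1$, and Theorem~\ref{thm:exact} applies.\hfill$\square$

\subsection{Only Low-order Resonances Can Destabilize}
{\it Proof of Theorem~\ref{thm:resonance}.}
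The statements on $P_k$ and $H_K^{(d)}$ follow from the rank statement and Lemma~\ref{lem:upper} with the gains $K_\omega^\circ$. Here we use that there are finitely many patterns of length $T_0$, and that a word of level $d$ has length at least $2d$. To prove the rank statement, suppose that $C_\omega z=0$, where $z\ne0$ and $\omega$ is a pattern of length $T_0$ with at most $s$ consecutive losses.

\smallskip
{\it Step 1: from a finite window to a hidden trajectory.}
Define
\[
\Theta(x)\triangleq Cx\otimes CAx\otimes\cdots\otimes CA^sx.
\]
It vanishes exactly when one of its factors does. Hence $\Theta(A^tz)=0$ for $0\le t<T_0-s$. The entries of $\Theta$ are homogeneous polynomials of degree $s+1$ in $n$ variables. These polynomials form a space of dimension $T_0-s$, on which composition with $A$ acts linearly. By the Cayley--Hamilton theorem, $\Theta(A^tz)=0$ for all $t\ge0$.

So any $s+1$ consecutive times contain a zero of $CA^tz$. Taking these zeros as reception times gives a hidden trajectory for the channel $\pi_{ij}\equiv1/(s+1)$. By Theorem~\ref{thm:exact}(b) and~\eqref{eq:dense}, there is a set $Z$ with
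\begin{equation}\label{eq:density}
V_Z\ne\{0\},\qquad|Z|\ge N/(s+1).
\end{equation}

\smallskip
{\it Step 2: a rank-deficient Fourier submatrix.}
Let $\zeta=e^{2\pi\mathrm i/N}$. Choose an eigenvector $x$ of $A^N$ in the complexification of $V_Z$, and write its eigenvalue as $\lambda^N\ne0$. The polynomial $X^N-\lambda^N$ has simple roots, so
\[
x=x_1+\cdots+x_r,\qquad Ax_i=\lambda\zeta^{a_i}x_i,\qquad x_i\ne0,
\]
with $a_1,\ldots,a_r$ distinct modulo $N$. Let $k$ be the rank of
\[
E\triangleq[\zeta^{a_it}]_{t\in Z,\ 1\le i\le r}.
\]
The $x_i$ are independent, so $k$ is the dimension of $\mathrm{span}\{A^tx:t\in Z\}$. This span lies in the complex kernel of $C$, so $k\le\kappa$. If $k=r$, the span would contain the eigenvector $x_1$, contrary to observability. Thus
\[
1\le k\le\kappa,\qquad k<r.
\]
For $i\ne j$, the order $q_{ij}$ of $\zeta^{a_j-a_i}$ is a resonance order.

\smallskip
{\it Step 3: (a) cannot hold.}
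For $u$ coprime to $N$, the automorphism $\zeta\mapsto\zeta^u$ of $\mathbb Q(\zeta)$ takes $E$ to $E_u=[\zeta^{ua_it}]$, which therefore also has rank $k$. The matrix $\Gamma_u\triangleq E_u^*E_u/|Z|$ is positive semidefinite, with rank $k$ and trace $r$. The Cauchy--Schwarz inequality for its eigenvalues gives $\|\Gamma_u\|_F^2\ge r^2/k$.

The entries of $\Gamma_u$ are $\chi(u(a_j-a_i))$, where $\chi(a)\triangleq|Z|^{-1}\sum_{t\in Z}\zeta^{at}$. By Parseval's identity and~\eqref{eq:density},
\[
\sum_{a=1}^{N-1}|\chi(a)|^2=\frac N{|Z|}-1\le s.
\]
Let $u$ be uniform on the units modulo $N$. For $i\ne j$, the residue $u(a_j-a_i)$ is then uniform on the $\varphi(q_{ij})$ residues of additive order $q_{ij}$. So the mean of $|\chi(u(a_j-a_i))|^2$ is at most $s/\varphi(q_{ij})$. With $\varphi_*\triangleq\min_{i\ne j}\varphi(q_{ij})$, averaging over $u$ gives
\[
\frac{r^2}k\le r+\frac{r(r-1)s}{\varphi_*}.
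\]
Rearranging,
\[
\varphi_*\le ks\Big(1+\frac{k-1}{r-k}\Big)\le k^2s\le\kappa^2s,
\]
which contradicts (a).

\smallskip
{\it Step 4: (b) cannot hold.}
The first $k+1$ columns of $E$ are dependent. So some function $f(t)=\sum_{i\le k+1}c_i\zeta^{a_it}$ with $c\ne0$ vanishes on $Z$. Write $N=N_1N_2$, where $N_2$ collects all the prime factors larger than $\kappa(s+1)$. Under (b), no $q_{ij}$ divides $N_1$. Hence $N_2>1$, and the numbers $\zeta^{a_iN_1}$ are distinct $N_2$th roots of unity.

For each $t$, the function $l\mapsto f(t+lN_1)$ is thus a nonzero combination of at most $k+1$ characters of $\mathbb Z/N_2\mathbb Z$. Let $p>\kappa(s+1)$ be the least prime factor of $N_2$. Lemma~\ref{lem:meshulam}, applied for each $t$, gives $|Z|/N\le k/p<1/(s+1)$. This contradicts~\eqref{eq:density}.\hfill$\square$

\subsection{The Cost of an Exact Test}
{\it Proof of Theorem~\ref{thm:complexity}(a).}
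A ratio of two eigenvalues of a rational $A$ has degree at most $n^2$ over $\mathbb Q$. Since $\varphi(q)\ge\sqrt{q/2}$, every resonance order is at most $2n^4$. We may take $N=(2n^4)!=2^{\mathrm{poly}(n)}$.

For a set $Z$, let $\bar Z\triangleq\{0\le t<N:CA^tV_Z=\{0\}\}\supseteq Z$. Then $V_{\bar Z}=V_Z$, and $M_{\bar Z}$ dominates $M_Z$ entrywise. By counting dimensions, $V_Z=V_Y$ for some $Y\subseteq Z$ with $|Y|\le n$, and then $\bar Y=\bar Z$. So the maximum in~\eqref{eq:index} is attained among the at most $(N+1)^n$ sets $\bar Y$ with $|Y|\le n$.

Let $O_Y$ be the orthogonal projector onto $V_Y$, which is rational, and put $B_Y\triangleq A^NO_Y$. Then $\varrho<1$ if and only if each rational matrix $H=B_Y\otimes B_Y\otimes M_{\bar Y}$ has $\rho(H)<1$. This holds if and only if the equation $X-HXH'=I$ has a unique solution and all leading principal minors of that solution are positive.

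The whole test consists of a bounded number of stages. Each stage computes, in parallel, iterated products, ranks, inverses or determinants of rational matrices, and the total size of the data is $S=2^{\mathrm{poly}(n)}\mathrm{poly}(\Lambda)$. These operations are in uniform NC~\cite{cook,mulmuley}. The test can therefore be run in time polynomial in $S$. By~\cite{borodin}, it can also be run in space polynomial in $\log S$, and hence polynomial in $\Lambda$.\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:complexity}(b).}
Put
\[
\mathcal U\triangleq\sum_{i=0}^sA^{-i}\ker C,\qquad\mathcal W\triangleq\bigcap_{j=0}^{n-1}A^{-j}\mathcal U.
\]
The space $\mathcal W$ is $A$-invariant, has dimension at most $\kappa(s+1)$, and is computable in polynomial time. Let $\rho(M_Z)>0$ and $x\in V_Z$. By~\eqref{eq:dense}, for each $t\ge0$ there is $i\in\{0,\ldots,s\}$ with $CA^{t+i}x=0$. Thus $A^tx\in\mathcal U$ for all $t\geq0$, and so $V_Z\subseteq\mathcal W$.

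If $\mathcal W=\{0\}$, it follows that $\varrho=0$. Otherwise restrict $A$ and $C$ to $\mathcal W$. This replaces $V_Z$ by $V_Z\cap\mathcal W$, so it leaves $\varrho$ unchanged for the same $N$. With identity noise covariances, the restricted plant satisfies the assumptions of Section~\ref{sec:setup}. By Theorem~\ref{thm:exact}, the two filters are either both stable or both unstable. Apply the test of part (a) to the restricted plant, whose dimension is at most $\kappa(s+1)$.\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:complexity}(c).}
The channel is defined by
\[
\mathcal G\triangleq\{8002+5e:|e|\le19\}\cup\{7998+200e:|e|\le19\},\qquad s\triangleq\max\mathcal G-1=11797,
\]
where $e$ is an integer. If $i=0$ or $i+1\in\mathcal G$, put $\pi_{ij}=1/(s+1)$ for all $j$. For every other $i$, put $\pi_{i0}=1$. This chain is irreducible and aperiodic.

Let $\mathcal L$ be in PSPACE. From a string $\mathsf x$ we build, in polynomial time, a plant $A=(s+1)A_0$ with $A_0$ a permutation matrix and $\Io=2$. It will have a hidden trajectory if and only if $\mathsf x\in\mathcal L$. Lemma~\ref{lem:perm} then proves (c), as PSPACE is closed under complement. In the construction, the state of the plant serves as a clock, and the reception times carry the state of a computation.

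\smallskip
{\it Step 1: a cyclic product of partial maps.}
In the notation of Lemma~\ref{lem:cai}, let $\mu=p(|\mathsf x|)+1$ and $f_j=f_{\mathsf x,j}$ for $j<2^{\mu-1}$. For $2^{\mu-1}\le j<2^\mu$, let $f_j$ be the partial map that fixes $1$ and is undefined elsewhere. Apply $f_0,\ldots,f_{2^\mu-1}$ cyclically. If $\mathsf x\in\mathcal L$, the orbit of $1$ started at $f_0$ continues forever. If $\mathsf x\notin\mathcal L$, every orbit stops, wherever it is started.

Construct a polynomial-size circuit of NAND gates that computes a $15$-bit code of $f_j$ from the bits of $j$. Let $z_1(j),\ldots,z_\nu(j)$, with $\nu\ge2$, be the values of all its wires. Number them so that $j=\sum_{i\le\mu}2^{i-1}z_i(j)$.

\smallskip
{\it Step 2: a clock.}
Let $p_1<\cdots<p_{2\nu}$ be the first $2\nu$ primes. Put $N_1=p_1\cdots p_\nu$ and $N_2=p_{\nu+1}\cdots p_{2\nu}$, so that $N_2\ge4^\nu\ge\nu2^\mu$. For $i\le\nu$, let $\delta_i\in[0,N_1)$ be congruent to $1$ modulo $p_i$ and to $0$ modulo $N_1/p_i$. Define
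\[
c_j\triangleq\nu N_1j+\sum_{i\le\nu}\delta_iz_i(j)=\sum_{i\le\nu}\eta_iz_i(j),\qquad
\eta_i\triangleq\delta_i+\nu N_12^{i-1}\mathbf 1_{\{i\le\mu\}}.
\]
Then $0\le c_0<c_1<\cdots<c_{2^\mu-1}<N_1N_2$, and $c_j\equiv z_i(j)\pmod{p_i}$ for $i\le\nu$.

Let $k$ be an integer, with residues $r_i\in\{0,\ldots,p_i-1\}$ modulo $p_i$. By the Chinese remainder theorem, $k\equiv c_j\pmod{N_1N_2}$ for some $j$ if and only if all the following tests succeed:
\begin{enumerate}
\item[(T1)] $r_i\in\{0,1\}$ for each $i\le\nu$;
\item[(T2)] the wire values $r_1,\ldots,r_\nu$ are consistent with each gate;
\item[(T3)] $\sum_{i\le\nu}(\eta_i\bmod p_l)\,r_i-r_l\equiv0\pmod{p_l}$ for each $\nu<l\le2\nu$.
\end{enumerate}
In that case $r_i=z_i(j)$ for all $i\le\nu$. Each test is decided by the value of one integer linear form in $r_1,\ldots,r_{2\nu}$. For a gate on the wires $a,b,c$ we use $r_a+2r_b+4r_c$, which determines the three bits when (T1) holds. The code of $f_j$ is likewise the value of one form in the output wires. All these forms take polynomially bounded values.

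Consider vectors $u$ with coordinates $u_0$ and $u_{i,a}$, where $1\le i\le2\nu$ and $0\le a<p_i$. Let $u(k)$ have $u_0=1$ and $u_{i,a}=\mathbf 1_{\{a=r_i\}}$. Let $B$ be the permutation matrix that fixes $u_0$ and cyclically shifts each group $(u_{i,a})_a$, so that $Bu(k)=u(k+1)$. Since $r_i=\sum_aa\,u_{i,a}(k)$, the forms above are linear forms in $u(k)$.

\smallskip
{\it Step 3: a program of linear tests.}
The state $\theta$ of the program consists of an element of $\{1,\ldots,5\}$ and a flag in $\{0,1\}$. An \emph{instruction} consists of a linear form $\ell$, a finite set $\mathcal V$ of integers, and partial maps $\psi_v$ of the states, for $v\in\mathcal V$. On the input $u$, it allows the move $\theta\to\psi_v(\theta)$ whenever $\ell(u)=vu_0$. The program has three parts.
\begin{enumerate}
\item For each $(i,a)$ there is an instruction with $\ell=u_{i,a}$ and $\mathcal V=\{0,1\}$. For each $i$ there is one with $\ell=\sum_au_{i,a}$ and $\mathcal V=\{1\}$. Their maps keep the element and set the flag to $1$.
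\item For each test in (T1)--(T3) there is an instruction with the corresponding form. Its map $\psi_v$ is the identity if $v$ is a value at which the test succeeds. Otherwise it keeps the element and sets the flag to $0$.
\item The last instruction reads the code. If the flag is $0$, then $\psi_v$ changes nothing. If the flag is $1$, it applies to the element the partial map with code $v$, and it is undefined if $v$ is not a code.
\end{enumerate}
In parts 2 and 3, $\mathcal V$ is an integer interval of polynomial length that contains all the values $\ell(u(k))$.

A \emph{run} on $u$ executes the program on $u,Bu,B^2u,\ldots$ in turn, carrying the state over from one pass to the next. If $u\ne0$ passes part 1, then $u_0\ne0$ and $u=u_0u(k)$ for some $k$. On such an input the program is deterministic. It applies $f_j$ to the element if $k\equiv c_j\pmod{N_1N_2}$, and it keeps the element if there is no such $j$. Since the $c_j$ are increasing, Step 1 shows that
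\begin{equation}\label{eq:run}
\text{some }u\ne0\text{ has an infinite run}\iff\mathsf x\in\mathcal L.
\end{equation}

\smallskip
{\it Step 4: one linear condition per move.}
Add to the state a mark, \emph{waiting} or \emph{done}, and number the resulting states $0,\ldots,19$. We rewrite the program as a list of \emph{layers}. Layer $l$ assigns a matrix $C_{l,a,b}$ to each pair of states, and it allows the move $a\to b$ on the input $u\ne0$ exactly when $C_{l,a,b}u=0$. A zero row makes a move free, and the identity matrix forbids it. All moves not listed below are forbidden.

An instruction becomes one layer for each $v\in\mathcal V$, followed by a closing layer. In the layer of $v$, all moves $a\to a$ are free, and the move from $(\theta,\text{waiting})$ to $(\psi_v(\theta),\text{done})$ has the row $u\mapsto\ell(u)-vu_0$. In the closing layer, the moves from $(\theta,\text{done})$ to $(\theta,\text{waiting})$ are free. From a waiting state, these layers allow exactly the moves of the instruction. If necessary, append a layer with the free moves $a\to a$, so that the total number $l_*$ of layers is even.

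Repeat the layers cyclically, multiplying the input by $B$ after each pass. An infinite run gives an infinite sequence of allowed moves. Conversely, such a sequence, started anywhere, is a run from the end of its first complete pass onwards.

\smallskip
{\it Step 5: the plant.}
For $l\ge0$ and $a,b\in\{0,\ldots,19\}$, define the distinct integers
\[
\mathrm{pos}(l,a,b)\triangleq\begin{cases}5(1600l+40b+a),&l\text{ even},\\ 5(1600l+40a+b)+2,&l\text{ odd}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:pos}
\mathrm{pos}(l',a',b')-\mathrm{pos}(l,a,b)\in\mathcal G\iff l'=l+1\text{ and }a'=b.
\end{equation}
Reduction modulo $5$ shows that a difference $8002+5e$ requires $l$ even and $l'$ odd, and that a difference $7998+200e$ requires $l$ odd and $l'$ even. In these two cases the equation for the difference becomes, respectively,
\begin{align*}
1600(l'-l-1)+40(a'-b)+(b'-a-e)&=0,\\
1600(l'-l-1)+40(b'-a-e)+(a'-b)&=0.
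\end{align*}
Since $|a'-b|<40$ and $|b'-a-e|<40$, all three brackets vanish in either case. Conversely, if $l'=l+1$ and $a'=b$, take $e=b'-a$. This proves~\eqref{eq:pos}.

Let $J=8000\,l_*$, so that $\mathrm{pos}(l+l_*,a,b)=\mathrm{pos}(l,a,b)+J$. The state of the plant is $x=(x^0,\ldots,x^{J-1})$, where each block has the size of $u$. Put
\[
A_0x\triangleq(Bx^{J-1},x^0,\ldots,x^{J-2}),\qquad A\triangleq(s+1)A_0,\qquad C\triangleq\mathrm{diag}(C_0,\ldots,C_{J-1}),
\]
where $C_t=C_{l,a,b}$ if $t=\mathrm{pos}(l,a,b)$, and $C_t=I$ for all other $t$. Let $Q$ and $R$ be identity matrices. The construction takes polynomial time. All positions are $0$ or $2$ modulo $5$, so of any two cyclically adjacent blocks at least one has $C_t=I$. Hence $Cx=CAx=0$ implies $x=0$. As $\ker C\ne\{0\}$, we have $\Io=2$.

Consider a hidden trajectory. Since $\Io=2$, no two of its receptions are adjacent. In our channel, a gap between successive receptions that is not in $\mathcal G$ either equals $1$ or is followed by a gap equal to $1$. So all its gaps lie in $\mathcal G$. Conversely, every sequence of gaps from $\mathcal G$ is admissible.

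Since $A_0$ permutes the blocks and $C$ is block diagonal, we may discard all but one nonzero block of $x$, say $x^{t_*}=u$. Then $A^tx$ has a single nonzero block. It has index $(t_*+t)\bmod J$ and is a multiple of $B^{\lfloor(t_*+t)/J\rfloor}u$. Thus $CA^tx=0$ exactly when $t_*+t=\mathrm{pos}(l,a,b)$ for a move $a\to b$ that layer $l\bmod l_*$ allows on the input $B^{\lfloor l/l_*\rfloor}u$. By~\eqref{eq:pos}, a hidden trajectory exists if and only if some $u\ne0$ has an infinite sequence of allowed moves. By Step 4 and~\eqref{eq:run}, this happens if and only if $\mathsf x\in\mathcal L$.\hfill$\square$

\medskip
The absence of hidden trajectories is observability in the sense of~\cite{jungers}, with the transition graph of $\{\xi_k\}$ as the automaton. The problem proved decidable there is therefore PSPACE-hard, even for a fixed automaton.

\subsection{LMI Form}
Each level of the hierarchy in Theorem~\ref{thm:exact} is a convex problem. The argument is the adjoint version of that for~\cite[Proposition 1]{wu}.

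\begin{proposition}\label{prop:lmi}
Fix $d$. There is $K$ with $\rho(H_K^{(d)})<1$ if and only if there are $X_1,\ldots,X_s>0$ and matrices $Y_\omega$ such that
\[
\sum_\omega p_i(\omega)\big(X_{b(\omega)}A^{|\omega|}+Y_\omega C_\omega\big)^*X_{b(\omega)}^{-1}\big(X_{b(\omega)}A^{|\omega|}+Y_\omega C_\omega\big)<X_i,\qquad1\le i\le s.
\]
By Schur complements, this is an LMI in $(X,Y)$.
\end{proposition}
{\it Proof.} With $Y_\omega=X_{b(\omega)}K_\omega$, the inequalities read $\mathcal M(X)<X$, where
$\mathcal M(X)_i=\sum_\omega p_i(\omega)F_\omega^*X_{b(\omega)}F_\omega$.
The map $\mathcal M$ preserves the semidefinite order, and its matrix is the adjoint of $H_K^{(d)}$. If its spectral radius is below one, take $X=\sum_{k\ge0}\mathcal M^k(I,\ldots,I)$. Conversely, $\mathcal M(X)<X$ gives $\mathcal M(X)\le\alpha X$ for some $\alpha\in(0,1)$. Then $\mathcal M^k\to0$ on all tuples of positive semidefinite matrices, and these span the whole space.\hfill$\square$

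\section{Comparison with~\cite{wu}}\label{sec:comparison}

For $\Io\ge2$, take $d=1$ and give the word $1^a0^b$ the gain $A^bK^{(a)}$. Then~\eqref{eq:H} is the matrix $H_K$ of~\cite[Theorem 1]{wu}. That theorem is thus a special case of the implication $(ii)\Rightarrow(i)$ at level one.

\subsection{Invariance with Respect to Similarity Transformations}
The invariance obtained in~\cite{wu} is retained. Replace $(A,C)$ by $(S^{-1}AS,CS)$. Then $V_Z$ becomes $S^{-1}V_Z$, so $\varrho$ is unchanged. The gains $S^{-1}K_\omega$ turn $F_\omega$ into $S^{-1}F_\omega S$, so feasibility at each level is unchanged. The number $\kappa$ and the resonance orders are unchanged as well.

\subsection{Conservativity Comparison}
The plant in the examples of~\cite{wu} has eigenvalues $1.3$ and $1.2$, so it has no resonance order. By Theorem~\ref{thm:resonance}, its filter is uniformly bounded for every $s$ and every $\mathbf\Pi$. The next example shows that the condition of~\cite{wu} can fail for such a plant.

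\begin{example}\rm
Let $A=\mathrm{diag}(3,6)$, $C=[\,1\ \ 1\,]$, $s=2$ and $\pi_{ij}\equiv1/3$. Any two received samples determine the noiseless state, so $H_{K^\circ}^{(2)}=0$ and the filter is uniformly bounded.

Suppose that the condition of~\cite{wu} holds. Write $K^{(1)}=A[\,u_1-1\ \ u_2-1\,]'$ and $F_b=A^b(A+K^{(1)}C)$. The order-preserving map with matrix $H_K$ dominates each of its diagonal blocks $X\mapsto\frac13F_bXF_b^*$. Hence $\rho(F_b)<\sqrt3$ for $b=1,2$. Now
\[
\tr F_1=9u_1+36u_2,\qquad\tr F_2=27u_1+216u_2,\qquad\det F_1=324(u_1+u_2-1).
\]
Therefore $|u_1+u_2|=|7\tr F_1-\tr F_2|/36<16\sqrt3/36<0.8$. This gives $|\det F_1|>64$, which contradicts $\rho(F_1)<\sqrt3$.
\end{example}

\begin{example}\rm
Let $A=\mathrm{diag}(\lambda,-\lambda)$ with $\lambda\ge1$, $C=[\,1\ \ 1\,]$ and $s=1$. Take $N=2$. Only $Z=\{0\}$ and $Z=\{1\}$ can contribute to~\eqref{eq:index}, and both give $\rho_Z=\lambda^2$ and $\rho(M_Z)=\pi_{11}$. The filter is peak-covariance stable exactly when $\lambda^4\pi_{11}<1$. In particular, it is unstable at equality.
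\end{example}

\begin{example}\label{ex:sharp}\rm
Let $\kappa,s\ge1$, and let $q$ be the largest prime not exceeding $\kappa(s+1)$. By Bertrand's postulate, $q>\kappa$. Let $A$ be $s+1$ times the forward cyclic shift of $\R^q$, with coordinates numbered $0,\ldots,q-1$. Let $C$ delete the $\kappa$ coordinates $\lfloor iq/\kappa\rfloor$, $0\le i<\kappa$. The pair is observable, and $q$ is its only resonance order.

Successive deleted coordinates are at cyclic distance at most $s+1$. So the unit vector of coordinate $0$ gives a hidden trajectory for the channel $\pi_{ij}\equiv1/(s+1)$. By Lemma~\ref{lem:perm}, the filter is not peak-covariance stable. Hence, for all $\kappa,s\ge1$, the threshold in Theorem~\ref{thm:resonance}(b) cannot be lowered so as to admit one more prime. When $\kappa=1$ and $s+1$ is prime, we have $\varphi(q)=\kappa^2s$, so the threshold in (a) is attained too.
\end{example}

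For rational $A$, both hypotheses of Theorem~\ref{thm:resonance} can be checked in polynomial time. Indeed, the resonance orders are the integers $2\le q\le2n^4$ whose cyclotomic polynomial divides the characteristic polynomial of $A\otimes A^{-1}$. For general plants, however, some conservatism is unavoidable in any small LMI, subject to a hypothesis from complexity theory.

\begin{proposition}
Suppose that a polynomial-time algorithm assigns to each rational $(A,C,\mathbf\Pi)$ an LMI with rational coefficients whose feasibility implies peak-covariance stability. Unless $\mathrm{PSPACE}=\exists\R$, this LMI is infeasible for some uniformly bounded filter with $\Io=2$.
\end{proposition}
{\it Proof.} Otherwise, on the instances of Theorem~\ref{thm:complexity}(c), the LMI is feasible exactly when the filter is uniformly bounded. LMI feasibility is in $\exists\R$, since semidefiniteness and definiteness can be expressed by the existence of a Cholesky factor. Hence $\mathrm{PSPACE}\subseteq\exists\R$.\hfill$\square$

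\section{Conclusion}\label{sec:conclusion}
The sufficient condition of~\cite{wu} lies in the first level of an exact LMI hierarchy. Bursts of length at most $s$ can destabilize the filter only if the plant has a resonance order $q$ with $\varphi(q)\le\kappa^2s$. For rational data, deciding stability is fixed-parameter tractable in $(\kappa,s)$ and PSPACE-complete in general.

Two questions remain open. We do not know whether the bound $\varphi(q)\le\kappa^2s$ can be replaced by $q\le\kappa(s+1)$, which would match Example~\ref{ex:sharp}. Also, the hardness proof uses many outputs and a channel with large $s$ and some forbidden transitions. It does not settle the complexity for a single output, for small $s$, or for strictly positive $\mathbf\Pi$.

\begin{thebibliography}{99}\small
\bibitem{wu} J.~Wu, L.~Shi, L.~Xie and K.~H.~Johansson, An improved stability condition for Kalman filtering with bounded Markovian packet losses, \emph{Automatica} 62 (2015), 32--38. Statements are numbered as in arXiv:1501.05469.
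\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I.~Jordan and S.~S.~Sastry, Kalman filtering with intermittent observations, \emph{IEEE Trans. Automat. Control} 49 (2004), 1453--1464.
\bibitem{huang} M.~Huang and S.~Dey, Stability of Kalman filtering with Markovian packet losses, \emph{Automatica} 43 (2007), 598--607.
\bibitem{wu-ge} J.~Wu, G.~Shi, B.~D.~O.~Anderson and K.~H.~Johansson, Kalman filtering over Gilbert--Elliott channels: stability conditions and the critical curve, arXiv:1411.1217.
\bibitem{park} S.~Y.~Park and A.~Sahai, Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling, arXiv:1308.6107.
\bibitem{rohr} E.~Rohr, D.~Marelli and M.~Fu, Kalman filtering with intermittent observations: on the boundedness of the expected error covariance, \emph{IEEE Trans. Automat. Control} 59 (2014), 2724--2738.
\bibitem{marelli} D.~Marelli, T.~Sui, E.~Rohr and M.~Fu, Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations, \emph{Automatica} 99 (2019); arXiv:1806.08098.
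\bibitem{xiao} N.~Xiao, L.~Xie and M.~Fu, Kalman filtering over unreliable communication networks with bounded Markovian packet dropouts, \emph{Int. J. Robust Nonlinear Control} 19 (2009), 1770--1786.
\bibitem{jungers} R.~M.~Jungers, A.~Kundu and W.~P.~M.~H.~Heemels, Observability and controllability analysis of linear systems subject to data losses, \emph{IEEE Trans. Automat. Control} 63 (2018); arXiv:1609.05840.
\bibitem{lee} J.-W.~Lee and G.~E.~Dullerud, Uniform stabilization of discrete-time switched and Markovian jump linear systems, \emph{Automatica} 42 (2006), 205--218.
\bibitem{tao} T.~Tao, An uncertainty principle for cyclic groups of prime order, \emph{Math. Res. Lett.} 12 (2005), 121--127.
\bibitem{meshulam} R.~Meshulam, An uncertainty inequality for finite abelian groups, \emph{European J. Combin.} 27 (2006), 63--67.
\bibitem{cai} J.-Y.~Cai and M.~Furst, PSPACE survives constant-width bottlenecks, \emph{Int. J. Found. Comput. Sci.} 2 (1991), 67--76.
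\bibitem{goller} S.~G\"oller and M.~Lohrey, Branching-time model checking of one-counter processes, \emph{Proc. STACS} (2010), 405--416.
\bibitem{canny} J.~Canny, Some algebraic and geometric computations in PSPACE, \emph{Proc. STOC} (1988), 460--467.
\bibitem{schmidt} W.~M.~Schmidt, The zero multiplicity of linear recurrence sequences, \emph{Acta Math.} 182 (1999), 243--282.
\bibitem{cook} S.~A.~Cook, A taxonomy of problems with fast parallel algorithms, \emph{Inform. and Control} 64 (1985), 2--22.
\bibitem{mulmuley} K.~Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, \emph{Combinatorica} 7 (1987), 101--104.
\bibitem{borodin} A.~Borodin, On relating time and space to size and depth, \emph{SIAM J. Comput.} 6 (1977), 733--744.
\end{thebibliography}

\end{document}
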